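# Beating direct enumeration in polynomial memory for power indices in multiple weighted voting games

Claude

*Autonomous unpublished manuscript*

**Pessimistic time complexity $O^*(2^{(1-\alpha/c^{15})n})$ for $n$ players and $cn$ rules (randomized)**

**Polynomial memory complexity**

**Abstract:**

Meglicki asked whether Banzhaf indices in multiple weighted voting games can be computed faster than by enumerating all coalitions. Known methods that save an exponential factor for a linear number of rules use exponential memory. We show that polynomial memory suffices. For $n$ players and at most $cn$ rules ($c\ge2$) with arbitrary integer weights, a Monte Carlo algorithm computes the exact Banzhaf and Shapley–Shubik indices of all players in time $O^*(2^{(1-\alpha/c^{15})n})$ and polynomial memory. Here $\alpha>0$ is a very small absolute constant. More generally, the algorithm counts the 0-1 vectors satisfying any prescribed number of $cn$ linear inequalities. Hence, for every fixed $c$, a 0-1 integer program with $cn$ constraints can be solved, and its solutions counted, in randomized time $(2-\varepsilon_c)^n$ and polynomial memory. Earlier polynomial-memory algorithms with exponential savings handled $o(n/\log n)$ general constraints and did not count.

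## Table of contents

1. Introduction
2. Preliminaries
3. Problem
4. Known solutions
5. Outline of the solution
6. Technical problem
7. Gaussian generating functions
8. Two subroutines
9. Main result
10. Comparison with other algorithms
11. Further research, open problems and conclusion

## 1 Introduction

Many voting bodies apply several weighted rules at once, such as a majority of member states together with a majority of population. Measuring power in such a body amounts to counting the 0-1 solutions of a system of linear inequalities.

Meglicki [16] computed all Banzhaf indices for one rule in time $O(n2^{n/2})$, and left open whether direct enumeration can be beaten for several rules. In his comparison of algorithms, direct enumeration is the only method listed as handling several rules in small memory.

We beat it exponentially, with polynomial memory, for any linear number of rules. Nothing is assumed about the signs, sizes or sparsity of the weights. The constants are far too small for practical use.

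## 2 Preliminaries

**Defs 1** A *rule* is a pair $(a,q)\in\mathbb Z^n\times\mathbb Z$. A vector $y\in\mathbb Z^n$ *satisfies* it if $a\cdot y\ge q$. Given rules $(a_j,q_j)$, $1\le j\le m$, let $\chi_j(y)\in\{0,1\}$ indicate that $y$ satisfies rule $j$, and put
$$s(y)=\sum_{j=1}^m\chi_j(y).$$
Coalitions are vectors of $\{0,1\}^n$, but we will also evaluate rules outside this cube. Rational weights are covered by clearing denominators.

**Defs 2** For nonnegative weights and a number $m_0$, a coalition $x$ is *winning* if $s(x)\ge m_0$. The case $m_0=m$ is the *multiple weighted voting game*. Let $W_{p,h}$ count the coalitions of size $h$ without player $p$ that lose, but win when $p$ joins. The *Banzhaf index* of $p$ is proportional to $\sum_hW_{p,h}$. The *Shapley–Shubik index* is $\sum_hW_{p,h}\,h!(n-1-h)!/n!$.

The notation $O^*$ hides a fixed polynomial in the input length, and logarithms are binary. Random bits are read once, so stored random bits count as memory. A subroutine that *prints* a list passes each element to its caller without storing the list.

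Our subroutines fail with probability at most $2^{-n^2}$, for large $n$. They are called $2^{O(n)}$ times, so these failures are negligible. All of them use polynomial memory.

## 3 Problem

Given $m$ rules on $n$ variables, compute
$$N_\ell=|\{x\in\{0,1\}^n:s(x)=\ell\}|,\qquad 0\le\ell\le m. \tag{1}$$
In particular, $N_m$ is the number of solutions of a 0-1 integer program. Section 9 obtains the power indices from (1).

## 4 Known solutions

For one rule, the partitioning method of Horowitz and Sahni [12] was adapted to power indices in [14,16]. Subset Sum has recently been solved below $2^{n/2}$ [15,18], also with exponential memory. Generating functions extend to several rules [1], but their size can be exponential in $m$.

Impagliazzo, Lovett, Paturi and Schneider [13] decide 0-1 programs with $cn$ constraints in time $2^{(1-\mathrm{poly}(1/c))n}$. Chan [7] improved the saving in the exponent to $1/O(\log c)$. The polynomial method handles more constraints and more general ways of combining them [2,21]. These algorithms rely on large tables. Run on subcubes small enough for polynomial memory, they save only a polynomial factor.

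The closest polynomial-memory result is due to Bansal, Garg, Nederlof and Vyas [5]. They solve Subset Sum and Knapsack in time $O^*(2^{0.86n})$ using a random oracle, which Chen, Jin, Williams and Wu [8] removed. Through the reduction of [17], each inequality costs a further polynomial factor. The method therefore covers $o(n/\log n)$ inequalities, and it finds solutions without counting them.

A recent preprint [22] announces subexponential counting for systems of bounded-width constraints of linear total width. Our rules may have total width $cn^2$.

To our knowledge, polynomial memory and time $(2-\varepsilon_c)^n$ had not been achieved for $cn$ general inequalities, even for deciding feasibility.

## 5 Outline of the solution

We estimate $s(x)$ from a random sample of rules and interpolate around the estimate, as in Alman and Williams [3]. This expresses $N_\ell$ through subproblems with few rules, plus an error supported on exponentially rare coalitions. The difficulty is to find all those coalitions without tables.

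Perturb a coalition $x$ by a sparse random integer vector. There are two cases.

- **Most rules keep their value under many perturbations.** Then random sampling finds a point that behaves like $x$.
- **The coalition is close to many quotas.** Then it lies in an intersection of thin slabs, which can be listed by collision finding.

A similar dichotomy solves the subproblems with few rules. There the first case says that a generating function has few nonzero coefficients. For one equation, this alternative between few sums and few collisions appears in [4,5].

With many rules, different slabs may be nearly the same slab. We therefore measure the width of each slab conditionally on the earlier ones, using discrete Gaussian noise. A correlation inequality shows that the gains from successive slabs multiply. Each gain is large enough to pay for guessing the slab. Splitting noise into independent pieces is inspired by Peres [19], and the comparison of characteristic functions follows Halász [11].

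## 6 Technical problem

We use the following result, which builds on [6].

**Element distinctness [8].** Given read-only access to $S$ integers bounded by a polynomial in $S$, one can decide whether they are distinct, with error at most $1/3$, in time $S^{3/2}\,\mathrm{polylog}\,S$ and $\mathrm{polylog}\,S$ bits of memory. No random oracle is needed.

**Input:** Polynomial-time functions $f$ on $\{0,1\}^{b_1}$ and $g$ on $\{0,1\}^{b_2}$, with $b_1+b_2\le n$, and a power of two $S$ with $2\le S\le2^{\min(b_1,b_2)}$.

**Problem:** Print every pair $(u,w)$ with $f(u)=g(w)$ exactly once.

**Theorem 1** Let $\kappa=\Pr[f(u)=f(u')]+\Pr[g(w)=g(w')]$ for independent uniform arguments. The technical problem can be solved in expected time
$$O^*\big(2^{b_1+b_2}(S^{-1/2}+\kappa S^2)\big).$$

**Proof** Reorder each domain by an independent random invertible affine map over $\mathbb F_2$, and cut it into groups of size $S$. For each pair of groups, one from each domain, hash the $2S$ function values into $S^4$ values with a universal hash function. Run element distinctness on the results, repeating it to reduce the error. If they are distinct, skip this pair of groups. Otherwise examine all its $S^2$ pairs.

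Two positions in one group hold a uniform pair of distinct points, so their values agree with probability at most $\kappa$. The same bound holds across the two groups by Cauchy–Schwarz. Thus some two hashes agree with probability at most $2S^2(\kappa+S^{-4})$. A pair of groups costs $O^*(S^{3/2}+\kappa S^4)$ in expectation, and there are $2^{b_1+b_2}/S^2$ such pairs. ∎

## 7 Gaussian generating functions

For a positive definite quadratic form $P$, let $\mathbb E_P$ denote expectation under the distribution on integer vectors proportional to $e^{-P(v)}$. We repeatedly use one fact: if $F$ is a positive semidefinite form, then $e^{-F(v)}$ is the average of $\cos(g\cdot v)$ over a centred Gaussian vector $g$.

The next inequality follows from the work of Regev and Stephens-Davidowitz [20]. We include the proof, which uses Ginibre's duplication argument [10].

**Theorem 2** For positive semidefinite forms $Q$ and $F$,
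$$\mathbb E_{P+Q}\,e^{-F}\ge\mathbb E_P\,e^{-F}.$$

**Proof** The claim says that $e^{-Q}$ and $e^{-F}$ have nonnegative covariance under $\mathbb E_P$. It suffices to prove this for $\cos(g\cdot v)$ and $\cos(h\cdot v)$. Put $\psi(p)=\sin(g\cdot p/2)\sin(h\cdot p/2)$. For independent $v,v'$, twice the covariance equals
$$\mathbb E\,(\cos g\cdot v-\cos g\cdot v')(\cos h\cdot v-\cos h\cdot v')=4\,\mathbb E\,\psi(v+v')\psi(v-v').$$
The pair $(p,p')=(v+v',v-v')$ ranges over all pairs congruent modulo 2, and $P(v)+P(v')=(P(p)+P(p'))/2$. So the last expectation is a positive multiple of
$$\sum_{C}\Big(\sum_{p\in C}e^{-P(p)/2}\psi(p)\Big)^2\ge0,$$
where $C$ ranges over the residue classes modulo 2. ∎

From now on we work on a block of $b\le n$ variables. Let $\eta\le1/4$ be a power of two, and put
$$K=2^{58}\eta^{-11},\qquad\theta=\frac1{12K},\qquad R=\Big\lfloor\frac b{100K\log K}\Big\rfloor. \tag{2}$$
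Assume $R\ge1$. Note that $K\ge2^{80}$ and $K^R\le2^{b/(100K)}$.

**Defs 3** Let $D$ be the distribution on $\mathbb Z^b$ proportional to $\theta^{|v|^2}$, where $|v|$ is the Euclidean norm. For a positive semidefinite form $Q$, put
$$Z(Q)=\mathbb E_D\,e^{-Q},\qquad\mu_Q(v)=D(v)e^{-Q(v)}/Z(Q).$$

**Defs 4** A *scale* of $a\in\mathbb Z^b$ relative to $Q$ is a positive integer $\sigma$ such that
$$\mu_Q(|a\cdot v|\ge\sigma)\le2\eta,\qquad\text{and}\qquad\mu_Q(|a\cdot v|\ge\sigma/2)\ge\eta\ \text{ if }\sigma\ge2. \tag{3}$$
A *run* is a sequence of at most $R$ *tests* $(a_i,\sigma_i)$ in which $\sigma_i$ is a scale of $a_i$ relative to $Q_{i-1}$, where
$$L_i(v)=(a_i\cdot v/\sigma_i)^2,\qquad Q_0=0,\qquad Q_i=Q_{i-1}+KL_i.$$

**Theorem 3** Every form $Q=Q_i$ of a run satisfies
$$Z(Q)\ge K^{-R},\qquad\mu_Q(|v|^2>b/20)\le2^{-b/2}. \tag{4}$$
A scale of any given vector relative to $Q$ can be computed deterministically in time $O^*(2^{b/2})$ and polynomial memory.

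**Proof** Let $Y=a_i\cdot v/\sigma_i$ with $v\sim\mu_{Q_{i-1}}$. By Poisson summation, $\varphi(g)=\mathbb E\cos(gY)$ is nonnegative. The quantities $\mathbb Ee^{-KY^2}$ and $\mathbb Ee^{-Y^2}$ are the averages of $\varphi$ under centred Gaussians of variance $2K$ and $2$. The first density is at least $K^{-1/2}$ times the second. Since $|Y|<1$ with probability at least $1/2$,
$$\frac{Z(Q_i)}{Z(Q_{i-1})}=\mathbb Ee^{-KY^2}\ge\frac{1}{2e\sqrt K}\ge\frac1K.$$
This proves the first bound. Markov's inequality for $\theta^{-|v|^2/2}$ gives
$$D(|v|^2>b/20)\le\theta^{b/40}\Big(\sum_{z\in\mathbb Z}\theta^{z^2/2}\Big)^b\le2^{-b}.$$
Dividing by $Z(Q)\ge2^{-b/2}$ proves the second.

At most $32^{b/20}(\sum_z32^{-z^2})^b\le2^{b/2}$ integer vectors have $|v|^2\le b/20$, and backtracking enumerates them. Sum their weights $\theta^{|v|^2}e^{-Q(v)}$, each rounded to $3b$ binary places. As the zero vector has weight 1, this gives a nonincreasing function $T(\sigma)$ within $\eta/2$ of $\mu_Q(|a\cdot v|\ge\sigma)$. Binary search finds the least positive integer $\sigma$ with $T(\sigma)\le3\eta/2$. It satisfies (3), because $\sigma-1\ge\sigma/2$ when $\sigma\ge2$. ∎

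"The scale" will mean the output of this procedure.

Let $\nu$ be the distribution on $\mathbb Z^b$ proportional to $\prod_i\theta^{y_i(y_i-1)}$. This is a discrete Gaussian centred at the centre of the cube. It hits a symmetric neighbourhood of any cube point more often than uniform sampling hits the point itself, provided the neighbourhood has enough $D$-mass.

**Theorem 4** For every $x\in\{0,1\}^b$ and every even function $F\ge0$ on $\mathbb Z^b$,
$$\mathbb E_{y\sim\nu}F(y-x)\ge2^{-b}K^{4R}\,\mathbb E_DF.$$

**Proof** We have $\nu(x+v)\nu(x-v)=\nu(x)^2\theta^{2|v|^2}$, and hence $\nu(x+v)+\nu(x-v)\ge2\nu(x)\theta^{|v|^2}$. Multiplying by $F(v)/2$ and summing shows that the left side of the claim is at least $\nu(x)(\sum_z\theta^{z^2})^b\,\mathbb E_DF$. Finally,
$$\nu(x)\Big(\sum_z\theta^{z^2}\Big)^b\ge\Big(\frac{1+2\theta}{2(1+2\theta^2)}\Big)^b\ge2^{-b}(1+\theta)^b\ge2^{-b}e^{b/(24K)}\ge2^{-b}K^{4R}.\qquad∎$$

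The next theorem is the central estimate. It needs no independence among the vectors $a_i$.

**Theorem 5** Let $I$ be a set of $t\ge1$ tests of a run, each with $\sigma_i\ge2$, and let $\tau_i$ be integers. All $x\in\{0,1\}^b$ with
$$|a_i\cdot x-\tau_i|<\sigma_i\qquad(i\in I)$$
can be printed, once each, in expected time $O^*(2^b(\eta/10)^t)$.

**Proof** Put $L=\sum_{i\in I}L_i$. Let $v_1,\dots,v_K$ be independent with distribution $D$, and let $\bar v$ be their sum.

*Step 1: the gains multiply.* We show that
$$\mathbb Ee^{-L(\bar v)}\le\big(5/\sqrt{\eta K}\big)^t. \tag{5}$$
Insert the terms of $L$ in order. Inserting $L_i$ multiplies the expectation by $\mathbb E_{P_1}e^{-L_i(\bar v)}$, where
$$P_1=\ln(1/\theta)\sum_k|v_k|^2+\sum_{j\in I,\ j<i}L_j(\bar v)$$
is a form on $\mathbb Z^{bK}$. Compare it with
$$P_2=\ln(1/\theta)\sum_k|v_k|^2+\sum_kQ_{i-1}(v_k).$$
Since $L_j(\bar v)\le K\sum_kL_j(v_k)$, the form $P_2-P_1$ is positive semidefinite. By Theorem 2, the factor is at most $\mathbb E_{P_2}e^{-L_i(\bar v)}$.

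Under $P_2$ the vectors $v_k$ are independent with distribution $\mu_{Q_{i-1}}$. So the numbers $a_i\cdot v_k$ are independent and symmetric. Let $N$ count those of absolute value at least $\sigma_i/2$. By (3) and Chebyshev's inequality, $N\ge\eta K/2$ except with probability $4/(\eta K)$.

Condition on all the absolute values. Erdős's Littlewood–Offord theorem [9] says that a randomly signed sum with $N$ terms of magnitude at least $\sigma_i/2$ falls in any half-open interval of length $\sigma_i$ with probability at most $N^{-1/2}$. Summing over intervals, and using $2\sum_{j\ge0}e^{-j^2}<3$, bounds the factor by
$$3\sqrt{2/(\eta K)}+4/(\eta K)\le5/\sqrt{\eta K}.$$
This proves (5).

*Step 2: a random partition has few collisions.* Put each variable in $U$ or $W$ independently and uniformly, and write $x=(u,w)$, with both parts padded by zeros. Define
$$f(u)=\big(\lfloor a_i\cdot u/\sigma_i\rfloor\big)_{i\in I},\qquad g(w)=\big(\lfloor(\tau_i-a_i\cdot w)/\sigma_i\rfloor\big)_{i\in I}.$$
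If $f(u)=f(u')$, then $L(u-u')\le t$. Over the random partition and uniform $u,u'$, the vector $\xi=u-u'$ has independent coordinates with characteristic function $1-(1-\cos\omega)/4$.

A coordinate of $D$ has variance at most $3\theta$. Using $1-\cos z\omega\le z^2(1-\cos\omega)$ for integer $z$, its characteristic function is at least $1-3\theta(1-\cos\omega)$. By Bernoulli's inequality, that of a coordinate of $\bar v$ is at least $1-(1-\cos\omega)/4\ge0$. Writing $e^{-L}$ as an average of cosines, we get $\mathbb Ee^{-L(\xi)}\le\mathbb Ee^{-L(\bar v)}$. Therefore, by (5) and (2),
$$\Pr[f(u)=f(u')]\le\big(5e/\sqrt{\eta K}\big)^t\le(\eta/32)^{5t}.$$
The same bound holds for $g$.

Redraw the partition until both parts have at least $b/4$ variables. This event has probability at least $1/2$, so the quantity $\kappa$ of Theorem 1 has expectation at most $4(\eta/32)^{5t}$.

*Step 3: listing.* Every required $x$ satisfies $f(u)=g(w)+\Delta$ for exactly one $\Delta\in\{-1,0,1\}^t$. For each $\Delta$, apply Theorem 1 with $S=(32/\eta)^{2t}\le K^R\le2^{b/4}$, and discard the points that fail the inequalities. The expected time is $O^*(3^t2^b(\eta/32)^t)$. ∎

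## 8 Two subroutines

### Counting with few rules

**Theorem 6** There is an absolute constant $\gamma>0$ with the following property. Given $k\le\gamma n$ rules and a polynomial-time function $F:\{0,1\}^k\to\mathbb Z$, the sum
$$\sum_{x\in\{0,1\}^n}F(\chi_1(x),\dots,\chi_k(x))$$
can be computed in expected time $O^*(2^{(1-\gamma)n})$.

**Proof** Take $\eta=1/4$, $b=\lfloor n/3\rfloor$ and $t=\lfloor R/2\rfloor$. Choose $\gamma$ so that $\gamma n\le t$ for all large $n$. Write $x=(z,u)$ with $u\in\{0,1\}^b$. For fixed $z$, rule $j$ reads $a_j\cdot u\ge\tau_j(z)$, where $a_j$ now denotes its restriction to the block.

Associate a word with $x$ as follows, starting with $j=1$ and an empty run.

1. Append $a_j$ to the run, with its current scale $\sigma$.
2. If $\sigma\ge2$ and $\lfloor a_j\cdot u/\sigma\rfloor=\lfloor\tau_j(z)/\sigma\rfloor$, record a *hit* and keep $j$. Otherwise record a *miss* and increase $j$.
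3. Stop after $t$ hits or $k$ misses. Otherwise return to step 1.

The words have length at most $2t\le R$, and none is a prefix of another, so there are at most $4^t$ of them. A word determines its run without reference to $x$. We enumerate the possible words, discarding those with a hit at scale 1. For each word we compute and store its run, and sum $F$ over the points having that word.

*Words with $t$ hits.* Each hit implies $|a_j\cdot u-\tau_j(z)|<\sigma$. For each $z$, list the candidates $u$ by Theorem 5 and keep those with the correct word. Over all words, this costs $O^*(4^t2^n40^{-t})$.

*Words with $k$ misses.* Let $\mathrm{key}(u)$ be the vector of the values $\lfloor a\cdot u/\sigma\rfloor$ over all tests $(a,\sigma)$ of the run. Together with $z$, the key determines whether $(z,u)$ has this word. If it does, the key also determines every $\chi_j$. Indeed, at the miss for rule $j$, either the two floors differ or $\sigma=1$.

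We bound the number of nonzero coefficients of the generating function $\sum_uX^{\mathrm{key}(u)}$. Choose a set $\mathcal U$ with one point for each key, and let $Q$ be the last form of the run. We have $Q\ge\sum_iL_i$, and distinct keys occupy distinct unit cells. So for every $y\in\mathbb Z^b$,
$$\sum_{u\in\mathcal U}e^{-Q(y-u)}\le\Big(1+2\sum_{j\ge0}e^{-j^2}\Big)^R\le4^R.$$
Average over $y\sim\nu$. By Theorem 4 and (4), each summand has mean at least $2^{-b}K^{3R}$. Hence $|\mathcal U|\le4^RK^{-3R}2^b$.

A double loop over the block finds the first point with each key, together with its coefficient. As soon as such a point is found, loop over all $z$ and add its contributions. Over all words, this costs
$$O^*\big(4^t(4^b+4^RK^{-3R}2^n)\big).$$
Both cases take time $O^*(2^{n-t})$. ∎

### Approximating all patterns

Put $\Omega=\{y\in\mathbb Z^b:\|y\|_1\le2b\}$. Then $|\Omega|\le2^b\binom{3b}b\le16^b$.

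**Theorem 7** Suppose $t=\lfloor\eta R\rfloor\ge4$. Given $M$ rules on $b$ variables, with repetitions allowed, one can print points of $\Omega$ in expected time $O^*(2^{b-t})$ so that the following holds. For every $x\in\{0,1\}^b$, some printed point agrees with $x$ on all but at most $8\eta M$ of the rules.

**Proof** Call a rule $(a,q)$ with scale $\sigma$ *close to* $x$ if $\sigma\ge2$ and $|a\cdot x-q|<\sigma$. If the rule is not close and $|a\cdot v|<\sigma$, then $x$ and $x+v$ agree on it.

One round of the algorithm has three steps.

1. Draw $R$ rules independently and uniformly, and form their run.
2. For every set of $t$ tests with scales at least 2, print all cube points close to these $t$ rules, using Theorem 5.
3. Draw $\lceil4\cdot2^bK^{-3R}\rceil$ points from $\nu$, and print those in $\Omega$. It suffices to sample each within total variation distance $2^{-3b}$.

Since $R<(t+1)/\eta$, we have $\binom Rt\le e(e/\eta)^t$. Step 2 therefore costs $O^*(2^b(e/10)^t)$. The whole round costs $O^*(2^{b-t})$.

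Fix $x$. Let $p_i$ be the fraction of all $M$ rules that are close to $x$ at their scales relative to $Q_{i-1}$. Given the earlier draws, the $i$-th draw is close with probability $p_i$. If at least $t$ draws are close, step 2 prints $x$ itself. By comparison with a binomial variable, the probability that all $p_i$ exceed $2\eta$ and fewer than $t$ draws are close is at most
$$\Pr[\mathrm{Bin}(R,2\eta)<\eta R]\le e^{-\eta R/4}\le1/e.$$

It remains to treat a run in which some $p_i\le2\eta$. Put $Q=Q_{i-1}$, and let $\sigma_j$ be the scale of rule $j$ relative to $Q$. Let $V$ consist of the integer vectors $v$ such that $|v|^2\le b/20$, and $|a_j\cdot v|\ge\sigma_j$ for at most $6\eta M$ rules. Every point of $x+V$ lies in $\Omega$ and disagrees with $x$ on at most $8\eta M$ rules.

By (3), Markov's inequality and (4), $\mu_Q(V)\ge2/3-2^{-b/2}\ge1/2$. Hence $D(V)\ge Z(Q)\mu_Q(V)\ge K^{-R}/2$. The set $V$ is symmetric, so Theorem 4 gives
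$$\nu(x+V)\ge2^{-b}K^{3R}/2.$$
Step 3 misses $x+V$ with probability at most $e^{-2}$, up to the negligible sampling error.

A round thus fails for $x$ with probability less than $2/3$. Perform $O(n^2)$ rounds and take a union bound over $x$. ∎

## 9 Main result

**Theorem 8** There is an absolute constant $\alpha>0$ such that the following holds. For any integer $c\ge2$, possibly depending on $n$, and any $m\le cn$ rules, a randomized algorithm computes all the numbers $N_\ell$ exactly with probability at least $2/3$. It uses time
$$O^*\big(2^{(1-\alpha/c^{15})n}\big)$$
and polynomial memory.

**Proof** If $n<c^{15}/\alpha$, direct enumeration meets the bound. So assume $n\ge c^{15}/\alpha$, with $\alpha$ sufficiently small. Add unsatisfiable rules until $m=cn$, and fix $\ell$.

Take $\gamma$ from Theorem 6, and put
$$k=\lfloor\gamma n/2\rfloor,\qquad d=\lfloor\beta n/\log c\rfloor,\qquad\rho=d/m.$$
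Here $\beta>0$ is an absolute constant, small enough that
$$d\le\gamma n/2,\qquad\sum_{i\le d}\binom mi\le(em/d)^d\le2^{\gamma n/2}.$$
Let $b=\lfloor\rho^2k/30\rfloor$, and let $\eta$ be the largest power of two not exceeding $\rho/64$. Since $\rho=\Theta(1/(c\log c))$, the parameter of Theorem 7 satisfies
$$t=\lfloor\eta R\rfloor=\Theta\big(\rho^{14}n/\log(1/\rho)\big).$$
For small enough $\alpha$, this gives $t\ge4$ and $t\ge\alpha n/c^{15}$.

Draw indices $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,m\}$. For $y\in\mathbb Z^n$, define
$$\hat s(y)=\frac mk\sum_{i=1}^k\chi_{j_i}(y).$$

For each possible value $h$ of $\hat s$, let $\Pi_h$ be the polynomial of degree at most $d$ that agrees with the indicator $[s=\ell]$ at the $d+1$ consecutive integers starting from $\lceil h-d/2\rceil$. It is integer-valued, so
$$\Pi_h(s)=\sum_{i\le d}C_i(h)\binom si,$$
with integer coefficients computable in polynomial time. Put
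$$\mathrm{err}(x)=[s(x)=\ell]-\Pi_{\hat s(x)}(s(x)).$$
This vanishes unless $|s(x)-\hat s(x)|>d/2$. Expanding the binomial coefficients gives the exact identity
$$N_\ell=\sum_{\substack{T\subseteq\{1,\dots,m\}\\|T|\le d}}\ \sum_xC_{|T|}(\hat s(x))\prod_{j\in T}\chi_j(x)\ +\ \sum_x\mathrm{err}(x). \tag{6}$$

Call $y\in\mathbb Z^n$ *suspicious* if $|s(y)-\hat s(y)|>d/4$.

**Algorithm:**

1. For each $T$, compute the inner sum in (6) by Theorem 6. It involves at most $k+d\le\gamma n$ rules.
2. Form a list of $M=2km$ rules, with $k$ copies of each original rule and $m$ copies of each of the $k$ drawn rules.
3. For each $z\in\{0,1\}^{n-b}$, substitute $z$ into the list and apply Theorem 7 to the remaining $b$ variables. *Mark* $z$ if $(z,y)$ is suspicious for some printed $y$.
4. Whenever $z$ is marked, enumerate its $2^b$ completions once, and add their values of $\mathrm{err}$ to the total.

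**Correctness:** Suppose $\mathrm{err}(x)\ne0$ for $x=(z,u)$. Theorem 7 prints a $y$ such that $x$ and $x'=(z,y)$ disagree on at most $8\eta M\le kd/4$ entries of the list. The multiplicities in step 2 imply
$$|s(x)-s(x')|+|\hat s(x)-\hat s(x')|\le d/4.$$
Thus $x'$ is suspicious, and $z$ is marked. Every nonzero error is therefore added exactly once.

**Complexity analysis:** Step 1 costs $O^*(2^{(1-\gamma/2)n})$, and step 3 costs $O^*(2^{n-t})$.

By Hoeffding's inequality, any fixed integer point is suspicious with probability at most
$$2e^{-\rho^2k/8}\le2\cdot32^{-b}.$$
The printed points depend on the drawn rules, but they always belong to the fixed set $\Omega$. A union bound over $\Omega$ shows that each $z$ is marked with probability at most $2^{1-b}$. Step 4 therefore has expected cost $O^*(2^{n-b})$.

Only the current loop indices, one run, the random maps, the drawn indices and the running sums are stored. Repeat the computation for every $\ell$, and stop if the time exceeds ten times the bound on its expectation. This gives the stated pessimistic time and error probability. ∎

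Repetition and majority voting make the error exponentially small.

**Theorem 9** For at most $cn$ rules or constraints, the following can be computed exactly, with the time, memory and error bounds of Theorem 8 (for a smaller absolute $\alpha$):

- the Banzhaf and Shapley–Shubik indices of all players in any game of Defs 2;
- the optimum and the number of optimal solutions of a 0-1 integer program;
- the largest number of constraints that a 0-1 vector can satisfy simultaneously.

**Proof** To restrict (1) to coalitions of size $h$, add $m+1$ copies of each of the rules $\sum_ix_i\ge h$ and $-\sum_ix_i\ge-h$. A vector has size $h$ and satisfies $\ell$ original rules exactly when it satisfies $\ell+2(m+1)$ rules of the new system. By monotonicity, $W_{p,h}$ is the difference of two counts of winning coalitions on the other $n-1$ players, one with $x_p=1$ and one with $x_p=0$.

For optimization, add a rule bounding the objective and use binary search. The last item is the largest $\ell$ with $N_\ell>0$. These reductions make polynomially many calls and increase $c$ by a constant factor. ∎

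The bound is also nontrivial slightly beyond linear $m$. For fixed $0<\delta<1/15$ and $m\le n^{1+\delta}$, the time is $O^*(2^{n-\Omega(n^{1-15\delta})})$.

## 10 Comparison with other algorithms

| Algorithm | Rules | Task | Time, up to polynomial factors | Memory |
|---|---|---|---|---|
| Direct enumeration | any number | counting | $2^n$ | polynomial |
| Generating functions partitioning [16] | 1 | counting | $2^{n/2}$ | exponential |
| Vector domination [7,13] | $cn$ | feasibility | $2^{(1-1/O(\log c))n}$ | exponential |
| Collision finding [5,8] | $o(n/\log n)$ | optimization | $2^{0.86n+o(n)}$ | polynomial |
| This paper (randomized) | $cn$ | counting and optimization | $2^{(1-\alpha/c^{15})n}$ | polynomial |

*Table 1: Algorithms for 0-1 variables with dense rules and weights of polynomial bit length.*

The other methods have much better exponents within their own ranges. What is new here is an exponential saving in polynomial memory for every linear number of rules, together with exact counting.

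## 11 Further research, open problems and conclusion

For any linear number of weighted rules, exact voting power can be computed by a randomized algorithm exponentially faster than by direct enumeration, with only polynomial memory. The same holds for 0-1 integer programming. Three questions remain open.

1. Can the algorithm be made deterministic?
2. Can the saving $\alpha/c^{15}$ be raised to $1/O(\log c)$, as is possible for feasibility with exponential memory? We make no claim that our dependence on $c$ is optimal.
3. Is a superpolynomial saving possible in polynomial memory for an arbitrary polynomial number of rules?

## References

[1] E. Algaba, J. M. Bilbao, J. R. Fernández García, J. J. López. Computing power indices in weighted multiple majority games. *Math. Social Sciences* 46, 2003.

[2] J. Alman, T. M. Chan, R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS 2016.

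[3] J. Alman, R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS 2015.

[4] P. Austrin, P. Kaski, M. Koivisto, J. Nederlof. Dense Subset Sum may be the hardest. STACS 2016.

[5] N. Bansal, S. Garg, J. Nederlof, N. Vyas. Faster space-efficient algorithms for Subset Sum, k-Sum and related problems. arXiv:1612.02788.

[6] P. Beame, R. Clifford, W. Machmouchi. Element distinctness, frequency moments, and sliding windows. FOCS 2013.

[7] T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. SoCG 2017.

[8] L. Chen, C. Jin, R. Williams, H. Wu. Truly low-space element distinctness and Subset Sum via pseudorandom hash functions. SODA 2022.

[9] P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS* 51, 1945.

[10] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 1970.

[11] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

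[12] E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM* 21, 1974.

[13] R. Impagliazzo, S. Lovett, R. Paturi, S. Schneider. 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512.

[14] B. Klinz, G. J. Woeginger. Faster algorithms for computing power indices in weighted voting games. *Math. Social Sciences* 49, 2005.

[15] B. Li, L. Ye. Subset Sum via partial match. arXiv:2610.10446.

[16] B. Meglicki. Generating functions partitioning algorithm for computing power indices in weighted voting games. arXiv:1011.6543.

[17] J. Nederlof, E. J. van Leeuwen, R. van der Zwaan. Reducing a target interval to a few exact queries. arXiv:1208.4225.

[18] OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, 2026.

[19] Y. Peres. Noise stability of weighted majority. Preprint, 2004.

[20] O. Regev, N. Stephens-Davidowitz. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* 31, 2017.

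[21] R. Williams. New algorithms and lower bounds for circuits with linear threshold gates. arXiv:1401.2444.

[22] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
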